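\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,cite}
\usepackage{hyperref}

\newtheorem{remark}{Remark}
\newtheorem{result}{Main Result}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\EXP}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\REGRET}{\mathcal{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ssz}{\mathsf{S}}
\newcommand{\Sbar}{\bar{\mathsf{S}}_n}
\DeclareMathOperator{\SPAN}{span}

\begin{document}

\title{A short proof of scalable regret for learning the Whittle index policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Restless bandits model the sharing of a limited resource among $n$ Markov
processes. For unknown transition matrices, Akbarzadeh and Mahajan showed that a
Thompson sampling algorithm has Bayesian regret, relative to the Whittle index
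policy, that is polynomial in $n$ and of order $\sqrt{T\log T}$ in the
horizon~$T$. Their proof, like those it builds on, traps the sampled and the true
model in a confidence set around an empirical model. We give a short proof that
compares the two models directly, by evaluating the likelihood at their
normalized geometric mean. It needs no confidence sets and quotes no
concentration inequality. One argument gives both of their bounds: the general
one, with the constant $40$ lowered to $22$, and the one for Lipschitz value
functions, with absolute constants. It also shows that regret
$\tilde{\mathcal O}(n^{1.5}\sqrt T)$ does not require the Lipschitz assumption.
\end{abstract}

\section{Introduction}

Scheduling links in a network and assigning repair crews to machines are both
problems of deciding, at each time, which $m$ of $n$ evolving systems to serve.
Restless bandits (RBs) are a standard model for such problems, and the Whittle
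index policy~\cite{whittle} is a standard heuristic for them. When the dynamics
are unknown the indices have to be learned, and the price of learning is measured
by regret.

An RB is a Markov decision process (MDP) with exponentially many states, so regret
bounds for general MDPs are exponential in~$n$. Akbarzadeh and Mahajan~\cite{AM}
adapted the \texttt{TSDE} algorithm of Ouyang et al.~\cite{ouyang} to RBs. Their
algorithm, \texttt{RB-TSDE}, has Bayesian regret $\tilde{\mathcal O}(n^2\sqrt T)$
or $\tilde{\mathcal O}(mn\sqrt T)$, according to which arms earn rewards. They
obtain a better bound when the value function is Lipschitz.

Most of the work in such an analysis goes into showing that a posterior sample is
close to the true model. The usual method~\cite{osband} is borrowed from
optimistic algorithms~\cite{jaksch}. One forms the empirical transition matrix,
quotes a concentration inequality for a fixed sample size, adapts it to random
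sample sizes, builds a confidence set, and accounts separately for the events on
which either model falls outside it. This is the method of~\cite{AM,ouyang}, of
the analyses of partially observed RBs~\cite{jung} and rested
bandits~\cite{gast}, and of the recent minimax analysis of finite-horizon
MDPs~\cite{goo}. Table~\ref{tab:comparison} lists the inequalities involved.

\begin{table}[!t]
\centering
\caption{How various analyses compare the sampled and the true model}
\label{tab:comparison}
\begin{tabular}{@{}lll@{}}
\toprule
Analysis & Setting & Tool \\
\midrule
\cite{ouyang} & average-reward MDP & $\ell_1$ confidence sets of \cite{jaksch} \\
\cite{jung}, \cite{gast} & partially observed RB, rested bandit & $\ell_1$ concentration \cite{weissman}, Hoeffding's inequality \\
\cite{goo} & finite-horizon MDP & Bernstein-type confidence sets \\
\cite[Theorem 1]{AM} & RB & $\ell_1$ concentration \cite{weissman} \\
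\cite[Theorem 2]{AM} & Lipschitz RB & Wasserstein concentration \cite{fournier} \\
This paper & RB and Lipschitz RB & likelihood ratios have mean at most one \\
\bottomrule
\end{tabular}
\end{table}

We replace all of these steps by one observation. Let $L$ be the likelihood of $N$
observations from a finite set, let $p$ and $\tilde p$ be distributions on that
set, and let $\rho=\sum_y\sqrt{p(y)\tilde p(y)}>0$. Then $\sqrt{p\tilde p}/\rho$
is also a distribution, so
\[
  \rho^{-N}\sqrt{L(p)L(\tilde p)}\le \max_q L(q).
\]
In words, two distributions that both explain the data well must have $\rho$ close
to one. The true distribution explains the data well because likelihood ratios
have mean at most one. A posterior sample does so because it has the same joint
law with the data as the truth.

The decomposition of the regret, and the idea for bounding its first two terms,
are those of~\cite{ouyang,AM}. The summation over visit counts is as
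in~\cite{jaksch}, and changing one arm at a time is as in the work on factored
MDPs~\cite{osbandfactored,xu}. Bounding a maximized likelihood by a sum over count
vectors comes from universal coding and the method of
types~\cite{shtarkov,csiszar}. The link between $\rho$ and square roots of
likelihood ratios is classical in density estimation~\cite{zhang}, and Hellinger
distances appear in other regret analyses~\cite{agarwal,zhuo}. Our contribution is
the direct comparison in Lemma~\ref{lem:key}, which holds for every prior, and the
short analysis that follows from it. Every step is proved here, and no result of
the papers above is assumed.

Sec.~\ref{sec:problem} sets up the problem, and Sec.~\ref{sec:algorithm} recalls
the algorithm and states the bounds. They are proved in Sec.~\ref{sec:analysis},
with the summations carried out in the Appendix. Sec.~\ref{sec:discussion} gives
some further consequences and Sec.~\ref{sec:conclusion} concludes.

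\paragraph*{Notation}
Subscripts index time, superscripts index arms, and bold symbols refer to all arms
together. Logarithms are natural, $[n]=\{1,\dots,n\}$, and
$\SPAN(f)=\max f-\min f$. For distributions $p,q$ on a finite set, put
\[
  \rho(p,q)=\sum_y\sqrt{p(y)q(y)},\qquad
  \delta(p,q)=\sqrt{1-\rho(p,q)^2}\in[0,1].
\]
For every real function $f$ on that set we have the classical inequalities
\begin{equation}\label{eq:tv}
  |\langle p-q,f\rangle|\le\tfrac12\|p-q\|_1\SPAN(f)\le\delta(p,q)\SPAN(f).
\end{equation}
For the first, subtract from $f$ the midpoint of its range. The second is
Cauchy--Schwarz:
$\sum_y|\sqrt p-\sqrt q|\,(\sqrt p+\sqrt q)\le\sqrt{(2-2\rho)(2+2\rho)}$.

\section{Model, Problem Formulation and Results}\label{sec:problem}

\subsection{Restless bandits}
The model is that of~\cite{AM}. Arm $i\in[n]$ has a state space $\mathcal S^i$ of
finite size $\Ssz^i$, actions $0$ (passive) and $1$ (active), a transition law
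$P^i(\cdot|s,a)$, and a known reward $r^i(s,a)\in[0,R_{\max}]$, where
$R_{\max}>0$. We write $\Sbar=\sum_i\Ssz^i$, and $X^i_t=(S^i_t,A^i_t)$ for the
state-action pair of arm~$i$ at time~$t$. All states are observed, exactly $m$
arms are active at each time, and the next joint state is drawn from
\[
  \bs P(\cdot|\bs S_t,\bs A_t)=\bigotimes_{i\in[n]}P^i(\cdot|X^i_t).
\]
The per-step reward is $\bs r(\bs s,\bs a)=\sum_i r^i(s^i,a^i)$. In
\textbf{Model~A} every arm may earn a reward, and we set $\alpha=n$. In
\textbf{Model~B} passive arms earn nothing, and we set $\alpha=m$. In both cases
$0\le\bs r\le\alpha R_{\max}$.

\subsection{Whittle index policy}
Consider the average-reward problem for a single arm with a charge $\nu$ for each
activation. The arm is \emph{indexable} if the set of states in which the optimal
policy is passive grows with~$\nu$. The \emph{Whittle index} of a state is the
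infimum of the charges for which it lies in that set. The Whittle index policy
activates the $m$ arms whose current states have the highest indices, with ties
broken by a fixed rule.

\subsection{The learning problem}
The transition laws depend on an unknown parameter $\theta_\star$, drawn from a
known prior independently of the initial state. Let $\bs\mu_\theta$ be the Whittle
index policy of model $\theta$, and let $J_\theta$ be its average reward in that
model. The Bayesian regret of a learner is
\[
  \REGRET(T)=\EXP\Bigl[TJ_{\theta_\star}-\sum_{t=1}^T\bs r(\bs S_t,\bs A_t)\Bigr].
\]
Throughout, $T\ge2$. This is implicit in~\cite{AM}, whose first bound vanishes at
$T=1$.

\subsection{The main results}
We give a new proof of the following result of~\cite{AM}.

\begin{result}
The regret of \texttt{RB-TSDE} is $\mathcal O(\alpha\Sbar\sqrt{T\log T})$. If the
value functions are Lipschitz, it is
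$\mathcal O(\max\{\alpha\sqrt{\Sbar},\Sbar\}\sqrt{T\log T})$.
\end{result}

Theorems~\ref{thm:main} and~\ref{thm:lipschitz} supply the hypotheses and the
constants.

\section{Learning Algorithm for RB}\label{sec:algorithm}

\subsection{Assumptions on the unknown parameters}
The parameter $\theta=(\theta^1,\dots,\theta^n)$ ranges over a product $\Theta$ of
compact sets, and $\theta^i$ determines the law $P^i_\theta$ of arm~$i$. Let
$\bs P_\theta(\cdot|\bs s)$ be the transition matrix of the joint state in model
$\theta$ under $\bs\mu_\theta$. Functions of $\theta$ are taken to be measurable.
The assumptions, and their numbering, are those of~\cite{AM}.

\begin{assumption}\label{as:index}
Every arm is indexable in every model $\theta\in\Theta$.
\end{assumption}

\begin{assumption}\label{as:bellman}
For each $\theta\in\Theta$, the average reward $J_\theta$ is the same from all
initial states, and some function $\bs V_\theta$ satisfies
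\begin{equation}\label{eq:bellman}
  J_\theta+\bs V_\theta(\bs s)
  =\bs r(\bs s,\bs\mu_\theta(\bs s))+[\bs P_\theta\bs V_\theta](\bs s)
  \quad\text{for all }\bs s.
\end{equation}
\end{assumption}

\begin{assumption}\label{as:ergodic}
There is a $\lambda^*<1$ that bounds, for all $\theta\in\Theta$, the ergodicity
coefficient
\[
  1-\min_{\bs s,\bs s'}\sum_{\bs z}
     \min\{\bs P_\theta(\bs z|\bs s),\bs P_\theta(\bs z|\bs s')\}
  =\max_{\bs s,\bs s'}\tfrac12
     \|\bs P_\theta(\cdot|\bs s)-\bs P_\theta(\cdot|\bs s')\|_1 .
\]
\end{assumption}

\subsection{Priors and posterior updates}
The components $\theta^i_\star$ are independent, with arbitrary priors $\phi^i_1$.
The learner updates them by
\[
  \phi^i_{t+1}(d\theta^i)\propto P^i_\theta(S^i_{t+1}|X^i_t)\,\phi^i_t(d\theta^i).
\]
Let $\HH_t=(\bs S_1,\bs A_1,\dots,\bs A_{t-1},\bs S_t)$. Given
$\theta_\star=\theta$, the probability of $\HH_t$ is
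$\prod_i\prod_{\tau<t}P^i_\theta(S^i_{\tau+1}|X^i_\tau)$ times a factor that does
not involve~$\theta$. So $\phi_t=\bigotimes_i\phi^i_t$ is the law of
$\theta_\star$ given $\HH_t$. If $\tilde\theta_t$ is drawn from $\phi_t$ with
fresh randomness, then
\begin{equation}\label{eq:ts}
  (\HH_t,\tilde\theta_t)\ \text{and}\ (\HH_t,\theta_\star)\ \text{have the same law.}
\end{equation}

\subsection{The \texttt{RB-TSDE} algorithm}
Let $N^i_t(x)$ be the number of times $\tau<t$ at which $X^i_\tau=x$. Episode $k$
starts at time $t_k$ and has length $T_k=t_{k+1}-t_k$. Here $t_1=1$, and $T_0$ may
be taken to be either $0$ or~$1$. At time $t_k$ the learner draws $\theta_k$ from
$\phi_{t_k}$. It then follows $\bs\mu_{\theta_k}$ until the next episode starts, at
\begin{equation}\label{eq:stop}
  t_{k+1}=\min\bigl\{t>t_k:\ t-t_k>T_{k-1}\ \text{ or }\
  N^i_t(x)>2N^i_{t_k}(x)\text{ for some }i,x\bigr\}.
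\end{equation}
For the analysis, we draw $\tilde\theta_t$ at every time and set
$\theta_k=\tilde\theta_{t_k}$. The unused draws have no effect, and they let us
apply~\eqref{eq:ts} at deterministic times only.

\subsection{Regret bound}

\begin{theorem}\label{thm:main}
If Assumptions~\ref{as:index}--\ref{as:ergodic} hold, then \texttt{RB-TSDE}
satisfies
\[
  \REGRET(T)\le22\,\alpha\frac{R_{\max}}{1-\lambda^*}\,\Sbar\sqrt{T\log T}.
\]
\end{theorem}

This is \cite[Theorem~1]{AM} with $22$ in place of $40$. For the second bound, let
each $\mathcal S^i$ be a subset of $\mathbb R$, let $\mathsf D_{\max}$ be the
largest of their diameters, and give the joint state space any $\ell_p$ metric.

\begin{assumption}\label{as:lipschitz}
Each $\bs V_\theta$, $\theta\in\Theta$, is $\bs L_v$-Lipschitz.
\end{assumption}

\begin{theorem}\label{thm:lipschitz}
If Assumptions~\ref{as:index}--\ref{as:lipschitz} hold, then \texttt{RB-TSDE}
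satisfies
\[
  \REGRET(T)\le22\max\bigl\{\alpha\sqrt{\Sbar},\,\Sbar\bigr\}
  \max\Bigl\{\frac{R_{\max}}{1-\lambda^*},\,\mathsf D_{\max}\bs L_v\Bigr\}
  \sqrt{T\log T}.
\]
\end{theorem}

In \cite[Theorem~2]{AM}, the factor $22\sqrt{T\log T}$ is replaced by
$12\sqrt{KT\log(T\max\{1,K'\})}$, with unspecified constants $K$ and $K'$. That
statement therefore holds with $K=4$ and $K'=1$.

\section{Regret Analysis}\label{sec:analysis}

We abbreviate the subscripts $\theta_\star$ and $\theta_k$ to $\star$ and $k$, and
put $H=\alpha R_{\max}/(1-\lambda^*)$.

\subsection{Bounds on average reward and value function}

\begin{lemma}\label{lem:span}
For all $\theta\in\Theta$, we have $0\le J_\theta\le H$ and
$\SPAN(\bs V_\theta)\le H$.
\end{lemma}
\begin{proof}
The first claim holds because $0\le\bs r\le\alpha R_{\max}\le H$. For the second,
take spans in~\eqref{eq:bellman}. By~\eqref{eq:tv} and
Assumption~\ref{as:ergodic}, this gives
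$\SPAN(\bs V_\theta)\le\alpha R_{\max}+\lambda^*\SPAN(\bs V_\theta)$.
\end{proof}

\subsection{Regret decomposition}
Let $K_T$ be the number of episodes started by time $T$. Cut the last one short by
setting $t_{K_T+1}=T+1$. Substituting~\eqref{eq:bellman} for the rewards of
episode~$k$ and telescoping gives, as in~\cite{ouyang,AM},
$\REGRET(T)=\REGRET_0+\REGRET_1+\REGRET_2$, where
\begin{align*}
  \REGRET_0&=\EXP\sum_{k=1}^{K_T}T_k(J_\star-J_k),\\
  \REGRET_1&=\EXP\sum_{k=1}^{K_T}
     \bigl(\bs V_k(\bs S_{t_{k+1}})-\bs V_k(\bs S_{t_k})\bigr),\\
  \REGRET_2&=\EXP\sum_{k=1}^{K_T}\sum_{t=t_k}^{t_{k+1}-1}
     \bigl([\bs P_k\bs V_k](\bs S_t)-\bs V_k(\bs S_{t+1})\bigr).
\end{align*}

\subsection{Bounding individual terms}
The next lemma is the only statistical estimate in the proof.

\begin{lemma}\label{lem:key}
Fix an arm $i$, a state-action pair $x$ of that arm, and a time $t$. Let
$p=P^i_\star(\cdot|x)$ and $\tilde p=P^i_{\tilde\theta_t}(\cdot|x)$. Then
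\[
  \EXP\exp\bigl(\tfrac12N^i_t(x)\,\delta(p,\tilde p)^2\bigr)\le t^{\Ssz^i}.
\]
\end{lemma}
\begin{proof}
Write $N=N^i_t(x)$, $\rho=\rho(p,\tilde p)$ and $\delta=\delta(p,\tilde p)$. For a
distribution $q$ on $\mathcal S^i$, let
\[
  L(q)=\prod_{\tau<t\,:\,X^i_\tau=x}q(S^i_{\tau+1}),
  \qquad\text{and let}\quad L_{\max}=\max_qL(q).
\]
Almost surely $L(p)>0$, and by~\eqref{eq:ts} also $L(\tilde p)>0$. If $N\ge1$,
this forces $\rho>0$, so $\sqrt{p\tilde p}/\rho$ is a distribution. Using
$\rho^2=1-\delta^2\le e^{-\delta^2}$ and the AM--GM inequality,
\[
  e^{N\delta^2/2}\le\rho^{-N}
  =\frac{L(\sqrt{p\tilde p}/\rho)}{\sqrt{L(p)L(\tilde p)}}
  \le\frac12\Bigl(\frac{L_{\max}}{L(p)}+\frac{L_{\max}}{L(\tilde p)}\Bigr).
\]
If $N=0$, both ends of this chain equal one. By~\eqref{eq:ts}, the two ratios on
the right have the same mean. It remains to show that
$\EXP[L_{\max}/L(p)]\le t^{\Ssz^i}$.

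For a nonrandom $q$, the ratio $L(q)/L(p)$ is a product over $\tau<t$, whose
$\tau$th factor is $q(S^i_{\tau+1})/p(S^i_{\tau+1})$ if $X^i_\tau=x$ and is $1$
otherwise. Given $(\theta_\star,\HH_\tau,\bs A_\tau)$, this factor has mean
$\sum_{y:p(y)>0}q(y)\le1$ in the first case and $1$ in the second. Hence
$\EXP[L(q)/L(p)]\le1$.

Finally, the function $L$ is determined by the number of times each state has
followed $x$, which is a vector $c\in\{0,\dots,t-1\}^{\Ssz^i}$. Fix a maximizer
$q_c$ for each of these $t^{\Ssz^i}$ vectors. Then $L_{\max}\le\sum_cL(q_c)$, and
so $\EXP[L_{\max}/L(p)]\le t^{\Ssz^i}$.
\end{proof}

\begin{remark}
The count $N$ depends on the observed transitions. An inequality for a fixed
sample size therefore cannot simply be applied conditionally on $N$, as it is in
the appendix of~\cite{AM}; the usual remedy is a further union bound. The issue
does not arise in Lemma~\ref{lem:key}.
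\end{remark}

Summing over time, as we do in the Appendix, gives the following.

\begin{lemma}\label{lem:terms}
Let Assumptions~\ref{as:index}--\ref{as:ergodic} hold. Suppose that changing the
state of a single arm changes each $\bs V_\theta$ by at most $\Gamma$. Then
\begin{enumerate}
  \item $\REGRET_0+\REGRET_1\le10H\sqrt{\Sbar T\log T}$;
  \item $\REGRET_2\le12\,\Gamma\,\Sbar\sqrt{T\log T}$.
\end{enumerate}
\end{lemma}

\subsection{Obtaining the final bound}
\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:lipschitz}]
Lemma~\ref{lem:terms} gives
\[
  \REGRET(T)\le\bigl(10H\sqrt{\Sbar}+12\,\Gamma\,\Sbar\bigr)\sqrt{T\log T}.
\]
By Lemma~\ref{lem:span} we may take $\Gamma=H$, which yields
Theorem~\ref{thm:main}. Joint states that differ in one arm are at distance at
most $\mathsf D_{\max}$. So under Assumption~\ref{as:lipschitz} we may take
$\Gamma=\mathsf D_{\max}\bs L_v$, which yields Theorem~\ref{thm:lipschitz}.
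\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Dispensing with Assumption~\ref{as:lipschitz}}
Since $\rho$ is multiplicative over product distributions, the errors of the arms
add in squares. This gives a further bound, which the proofs above do not need.

\begin{theorem}\label{thm:sqrt}
If Assumptions~\ref{as:index}--\ref{as:ergodic} hold, then \texttt{RB-TSDE}
satisfies
\[
  \REGRET(T)\le22\,\alpha\frac{R_{\max}}{1-\lambda^*}
  \Bigl(\sum_{i\in[n]}(\Ssz^i)^2\Bigr)^{1/2}\sqrt T\,\log T .
\]
\end{theorem}

The proof is at the end of the Appendix. For arms of bounded size, the bound is
$\tilde{\mathcal O}(n^{1.5}\sqrt T)$ in Model~A and
$\tilde{\mathcal O}(m\sqrt{nT})$ in Model~B. So the dependence on $n$ and $m$ in
Theorem~\ref{thm:lipschitz} is available without Assumption~\ref{as:lipschitz}, at
the cost of a factor $\sqrt{\log T}$. As in~\cite{AM}, all statements about
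scaling in $n$ hold $\lambda^*$ fixed. This constant describes the joint chain,
and in a given family of models it may approach one as $n$ grows.

\subsection{Weaker mixing and other baseline policies}
Assumption~\ref{as:ergodic} is used only in Lemma~\ref{lem:span}. Suppose instead
that, for some integer $\tau^*\ge1$, every $\bs P_\theta^{\tau^*}$ has ergodicity
coefficient at most $\lambda^*$. Iterating~\eqref{eq:bellman} $\tau^*$ times gives
$\SPAN(\bs V_\theta)\le\tau^*H$, so all three theorems hold with $\tau^*R_{\max}$
in place of $R_{\max}$.

Assumption~\ref{as:index} serves only to define $\bs\mu_\theta$. The proofs apply
to any map from models to stationary policies that satisfies the other
assumptions, provided that it is used both by the learner and as the baseline
(compare~\cite{jung,AM}).

\section{Conclusion}\label{sec:conclusion}

Both regret bounds for \texttt{RB-TSDE} follow from one comparison of likelihoods
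and elementary counting. The comparison takes the place of two separate
concentration arguments, in the $\ell_1$ and the Wasserstein distance. It does not
depend on the prior or on how actions are chosen, so it may also shorten other
analyses of posterior sampling on finite state spaces.

\appendix

\subsection{Bound on the number of episodes}

We show that no episode length occurs often. If $k<K_T$ and $T_k\le T_{k-1}$, then
episode $k$ was ended by the second test in~\eqref{eq:stop}. Thus
$N^i_{t_{k+1}}(x)+1\ge2(N^i_{t_k}(x)+1)$ for some $i$ and $x$. Each of the
$2\Sbar$ quantities $N^i_t(x)+1$ is nondecreasing and lies in $[1,T]$ for
$t\le T$, so it doubles at most $\log_2T$ times. Allowing for the last episode, at
most $2\Sbar\log_2T+1$ indices $k$ satisfy $T_k\le T_{k-1}$.

If $T_j=T_l$ with $j<l$, then one of these indices lies in $(j,l]$. Hence each
length occurs at most $2\Sbar\log_2T+2\le M$ times, where $M=6\Sbar\log T$. For
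any real $\ell>0$, at most $M\ell$ episodes have length at most $\ell$, and at
most $T/\ell$ are longer. Taking $\ell=\sqrt{T/M}$ gives
\begin{equation}\label{eq:episodes}
  K_T\le2\sqrt{MT}\le5\sqrt{\Sbar T\log T}.
\end{equation}

\subsection{Bound on $\REGRET_0+\REGRET_1$ (Lemma~\ref{lem:terms}.1)}

Let $w_t=T_{k-1}+1$ if $t=t_k$ for some $k$, and $w_t=0$ otherwise. This is a
function of $\HH_t$, so~\eqref{eq:ts} gives
$\EXP\sum_{t=1}^Tw_t(J_{\tilde\theta_t}-J_\star)=0$. Adding this to $\REGRET_0$,
\[
  \REGRET_0=\EXP\sum_{k=1}^{K_T}(T_{k-1}+1-T_k)(J_k-J_\star).
\]
The coefficients are nonnegative by~\eqref{eq:stop}, and their sum is
$K_T+T_0-T_{K_T}\le K_T$. So Lemma~\ref{lem:span} gives $\REGRET_0\le H\,\EXP K_T$.
It also gives $\REGRET_1\le H\,\EXP K_T$, and~\eqref{eq:episodes} finishes the
proof. \qed

\subsection{Bound on $\REGRET_2$ (Lemma~\ref{lem:terms}.2)}

For $t$ in episode $k$, let
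$\delta^i_t=\delta\bigl(P^i_k(\cdot|X^i_t),P^i_\star(\cdot|X^i_t)\bigr)$. Given
$\theta_\star$, $\HH_t$ and the samples drawn up to time $t$, the $t$th term of
$\REGRET_2$ has mean
\begin{equation}\label{eq:onestep}
  \Bigl\langle\bigotimes_iP^i_k(\cdot|X^i_t)-\bigotimes_iP^i_\star(\cdot|X^i_t),\
  \bs V_k\Bigr\rangle .
\end{equation}
Pass from one product to the other one factor at a time. The $i$th step
contributes $\langle P^i_k(\cdot|X^i_t)-P^i_\star(\cdot|X^i_t),f\rangle$, where
$f(s^i)$ is the average of $\bs V_k$ over the other arms under a distribution that
does not depend on~$s^i$. Thus $\SPAN(f)\le\Gamma$, and by~\eqref{eq:tv},
\begin{equation}\label{eq:R2}
  \REGRET_2\le\Gamma\sum_{i\in[n]}\EXP\sum_{t=1}^T\delta^i_t .
\end{equation}

Fix an arm and drop its superscript. Define
\[
  W=1+\max_{t\le T,\;x}N_t(x)\,
    \delta\bigl(P_{\tilde\theta_t}(\cdot|x),P_\star(\cdot|x)\bigr)^2 .
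\]
The maximum has $2\Ssz T$ terms, so
$\EXP e^{(W-1)/2}\le2\Ssz T\cdot T^{\Ssz}\le T^{3\Ssz}$ by Lemma~\ref{lem:key} and
$2\Ssz\le2^{\Ssz}\le T^{\Ssz}$. Jensen's inequality gives
\begin{equation}\label{eq:W}
  \EXP W\le1+6\Ssz\log T\le8\Ssz\log T .
\end{equation}
During episode $k$ we have $N_t\le2N_{t_k}$ by~\eqref{eq:stop}. Since
$\delta_t\le1$, it follows that
\begin{equation}\label{eq:pathwise}
  \bigl(N_t(X_t)+1\bigr)\delta_t^2\le2W .
\end{equation}
At the $j$th visit to $x$, the factor $N_t(X_t)+1$ equals $j$. Therefore
\[
  \sum_{t=1}^T\delta_t
  \le\sqrt{2W}\sum_x\sum_{j=1}^{N_{T+1}(x)}\frac1{\sqrt j}
  \le2\sqrt{2W}\sum_x\sqrt{N_{T+1}(x)}
  \le4\sqrt{W\Ssz T},
\]
where the last step is Cauchy--Schwarz for $2\Ssz$ counts with sum~$T$.
By~\eqref{eq:W} and Jensen's inequality, the mean of the right side is at most
$4\sqrt8\,\Ssz\sqrt{T\log T}\le12\,\Ssz\sqrt{T\log T}$. Substituting
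in~\eqref{eq:R2} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sqrt}}

For the two product distributions in~\eqref{eq:onestep},
$\delta^2=1-\prod_i\bigl(1-(\delta^i_t)^2\bigr)\le\sum_i(\delta^i_t)^2$. So
\eqref{eq:tv}, Lemma~\ref{lem:span} and Cauchy--Schwarz give
\[
  \REGRET_2\le H\Bigl(T\sum_{i\in[n]}\EXP\sum_{t=1}^T(\delta^i_t)^2\Bigr)^{1/2}.
\]
For one arm, \eqref{eq:pathwise} gives
$\sum_t\delta_t^2\le2W\cdot2\Ssz(1+\log T)\le10W\Ssz\log T$. By~\eqref{eq:W}, this
has mean at most $80\,\Ssz^2\log^2T$. Writing
$B=H\bigl(\sum_i(\Ssz^i)^2\bigr)^{1/2}\sqrt T\log T$, we obtain
$\REGRET_2\le9B$. Lemma~\ref{lem:terms}.1 gives
$\REGRET_0+\REGRET_1\le10B/\sqrt{\log2}\le13B$, and so $\REGRET(T)\le22B$. \qed

\end{document}
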